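# Regression in random design and randomly warped Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on $[0,1]^d$ with Gaussian errors of known variance and an unknown bounded design density. Bayesian procedures usually owe their spatial adaptation to a point mass at zero or to heavy tails. We prove that a random warping can replace both. The prior is a squared exponential Gaussian field evaluated after $D-1$ Gaussian warpings, each of which keeps its input and appends at least $4d$ coordinates. Let $s'=s-d(1/p-1/2)_+>0$. On balls of $B^s_{p,\infty}\cap\mathbb L_\infty$, for truncated squared loss and up to logarithmic factors, the ordinary posterior attains the rate $n^{-2s_D/(2s_D+d)}$ with $s_D=\min(s,Ds')$. One warping is therefore adaptive and nearly minimax for all $p\ge1$ and $s\ge d/p$. In dimension one, for $s\ge1/p$ and a design density bounded below, the exponent is exact at every depth. For piecewise Hölder functions with smooth edges, the same prior comes within $O(1/D)$ of the minimax exponent.

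**Key words and phrases:** nonparametric regression, random design, warped bases, deep Gaussian processes, spatial adaptation.

**MSC 2020 Subject Classification:** 62G08, 62G20, 62C10, 60G15.

## 1 Introduction

The data are $n$ independent pairs $(X_i,Y_i)$ satisfying
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad 1\le i\le n.\tag{1}$$
The design points lie in $\mathcal X=[0,1]^d$ and have an unknown density $g\le M$. The errors are $N(0,\sigma^2)$ and independent of the design, with $\sigma>0$ known.

For $d=1$, Kerkyacharian and Picard [17] expanded $f_0$ in the warped basis $\psi_{jk}(G)$, where $G$ is the distribution function of the design. Pham Ngoc [21] made this method Bayesian by giving each coefficient a prior that mixes a Gaussian law with a point mass at zero. In that construction the two ingredients have separate tasks. The warping, which is fixed and known, deals with the design. The point mass makes the posterior median a thresholding rule, which can follow jumps and peaks. We remove the point mass and ask whether a *random* warping can take over its task.

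A Gaussian prior alone cannot do so. On Besov balls with $p<2$, linear estimators behave as if the smoothness were $s'=s-d(1/p-1/2)$ instead of $s$ (Donoho and Johnstone [10], for $d=1$). Agapiou and Wang [2] showed, in white noise, that Gaussian priors share this limitation. Known remedies include sparse mixtures (Johnstone and Silverman [16]), heavy tails (Agapiou and Castillo [1]) and sparse neural networks (Suzuki [26]).

Warping a stationary Gaussian field is a common way to model inhomogeneity in practice. It goes back to Sampson and Guttorp [23] and, with a Gaussian prior on the warping, to Schmidt and O'Hagan [24]. Warpings that append coordinates were proposed by Pfingsten *et al.* [20] and Bornn *et al.* [6]. Iterated warpings are the deep Gaussian processes of Damianou and Lawrence [8], and Duvenaud *et al.* [11] recommended passing the input to every layer.

The theory of these priors has mainly concerned Hölder functions and their compositions. Finocchio and Schmidt-Hieber [12] and Bachoc and Lagnoux [3] constrain the sample paths of the layers. Castillo and Randrianarisoa [7] clip the layers and work mainly with tempered posteriors. We know of no published result showing that a Gaussian warping attains the minimax exponent on Besov balls with $p<2$.

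We obtain such a result for unconstrained layers and the ordinary posterior, and we relate it to the number of layers. The prior is defined in Section 2. All rates below are for bounded functions and truncated squared loss, up to logarithmic factors.

- Theorem 1 shows that a prior with $D$ layers achieves the effective smoothness $\min(s,Ds')$ when $s'>0$. For $s\ge d/p$ it is thus minimax as soon as $p\ge2/D$. One warping extends the range $p\ge2$ of linear methods to $p\ge1$.
- Theorem 2 assumes $s\ge d/p$ and $g$ bounded below. It shows that this effective smoothness is exact when $d=1$, and that in no dimension does a fixed depth suffice for all $p>0$.
- Theorem 3 treats piecewise Hölder functions with smooth edges in dimension $d\ge2$. The exponent approaches the minimax one as $D$ grows.

Unlike in [21], the design density need not be known, and regularity is imposed on $f_0$ itself.

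Section 2 describes the warpings, the prior and the estimator. Section 3 defines the function classes. Section 4 states the results, which Section 5 discusses. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Warped bases

A *standard field* is a centered Gaussian field on a Euclidean space with covariance $\exp(-\|u-v\|_2^2/2)$. It can be written
$$W(u)=\sum_\gamma\xi_\gamma e_\gamma(u),\qquad e_\gamma(u)=e^{-u\cdot u/2}\frac{u^\gamma}{\sqrt{\gamma!}},\tag{2}$$
where $\gamma$ runs over multi-indices and the $\xi_\gamma$ are independent $N(0,1)$ variables.

Fix a depth $D\ge1$ and a width $k\ge4d$. When $D=2$, $k\ge2d$ is enough. Put $k_l=d+(l-1)k$. Let $W_l:\mathbb R^{k_l}\to\mathbb R^k$ for $l<D$, and $W_D:\mathbb R^{k_D}\to\mathbb R$, have independent standard fields as coordinates. Given an inverse length scale $A$, define
$$G_1(x)=x,\qquad G_{l+1}(x)=\big(G_l(x),\,W_l(A\,G_l(x))\big).\tag{3}$$
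Each $G_l$ is an embedding of $\mathcal X$. The functions $e_\gamma(AG_D)$ take the place of the warped wavelets $\psi_{jk}(G)$.

### 2.2 Priors and estimators

The prior $\Pi$ is the law of
$$f(x)=W_D(A\,G_D(x))=\sum_\gamma\xi_\gamma\,e_\gamma(A\,G_D(x)).$$
Here $A\ge1$ is independent of the fields and has any density satisfying
$$\pi(a)\ge c_1\exp(-c_2a^d),\qquad a\ge1,\tag{4}$$
with $c_1,c_2>0$. The prior does not depend on $n$, on $g$ or on the regularity of $f_0$. For $D=1$ it is a rescaled Gaussian field as in van der Vaart and van Zanten [28].

We use the loss and the posterior risk
$$\rho^2(f,f_0)=\int\min\{1,(f-f_0)^2\}\,g,\qquad \mathcal R_n(f_0)=\mathbb E_{f_0}\int\rho^2(f,f_0)\,d\Pi(f\mid\text{data}).$$
This loss is equivalent to the squared Hellinger distance between the laws of one observation, which is $2\int(1-e^{-(f-f_0)^2/(8\sigma^2)})g$.

The estimator $\hat f(x)$ is the posterior median of $f(x)$, truncated to $[-\log n,\log n]$. With posterior probability at least $1/2$, the value $f(x)$ is at least as far from $f_0(x)$ as its median is. Hence, when $\log n\ge\max(1,\|f_0\|_\infty)$,
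$$\mathbb E_{f_0}\int(\hat f-f_0)^2g\le8(\log n)^2\,\mathcal R_n(f_0).\tag{5}$$

## 3 Functional spaces

Let $f=\sum_{j\ge0}\Delta_jf$ be a Littlewood–Paley decomposition on $\mathbb R^d$, with the spectrum of $\Delta_jf$ contained in $[-2^{j+1},2^{j+1}]^d$; see Triebel [27]. For $s>0$ and $0<p\le\infty$, let $\mathcal F^s_p(R)$ consist of the restrictions to $\mathcal X$ of functions satisfying
$$\|f\|_\infty\le R,\qquad \sup_j2^{js}\|\Delta_jf\|_p\le R.$$
This is a ball of $B^s_{p,\infty}\cap\mathbb L_\infty$. For $s>d/p$ the second condition already implies boundedness. For $d=s=p=1$ these classes contain the functions of bounded variation. We write
$$s'=s-d\,(1/p-1/2)_+ .$$
The class $\mathcal F^s_p(R)$ contains a Hölder ball of order $s$. If $0<m\le g\le M$, its minimax squared risk is therefore at least $cn^{-2s/(2s+d)}$ (Stone [25]).

For $d\ge2$ and $\alpha>1$, let $\mathcal E^{s,\alpha}(R)$ be the class of functions
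$$f_1+f_2\,I\{\varphi>0\},\qquad f_1,f_2\in\mathcal F^s_\infty(R),\quad\varphi\in\mathcal F^\alpha_\infty(R),$$
such that $\{x\in\mathcal X:|\varphi(x)|\le u\}$ has volume at most $Ru$ for all $u>0$. For $R$ large it contains boundary fragments, for which $\varphi(x)=x_d-b(x_1,\dots,x_{d-1})$. Under the uniform design no estimator then has a faster squared rate than
$$\epsilon_n^2=n^{-2s/(2s+d)}+n^{-\alpha/(\alpha+d-1)};$$
see Korostelev and Tsybakov [18] and Imaizumi and Fukumizu [15].

## 4 Minimax performances of the procedures

The statements hold for $n\ge n_0$. The constants $C$ and $n_0$ depend only on $d,D,k,\sigma,M,c_1,c_2$, on the parameters of the class, and on $m$ when it appears.

### 4.1 Upper bounds on Besov balls

**Theorem 1.** *Consider model (1) and the prior of Section 2. Let $0<p\le\infty$ and $s'>0$, and put $s_D=\min(s,Ds')$. Then*
$$\sup_{f_0\in\mathcal F^s_p(R)}\mathcal R_n(f_0)\le(\log n)^C\,n^{-2s_D/(2s_D+d)}.$$

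For $p<2$ we have $Ds'-s=(D-1)(s-d/p)+d(D/2-1/p)$. Together with (5), this gives the following.

**Corollary 1.** *Suppose that $Ds'\ge s$, which holds in particular if $p\ge2/D$ and $s\ge d/p$. Then*
$$\sup_{f_0\in\mathcal F^s_p(R)}\mathbb E_{f_0}\int(\hat f-f_0)^2g\le(\log n)^C\,n^{-2s/(2s+d)}.$$

With one warping, the same estimator is thus nearly minimax for all $p\ge1$ and $s\ge d/p$, with no upper limit on $s$. Every class with $s'>0$ is reached at some finite depth.

### 4.2 The number of warpings needed

**Theorem 2.** *Assume in addition that $g\ge m>0$. Let $0<p<2$ and $s\ge d/p$, and put $\bar s_D=\min\{s,(1+d(D-1))s'\}$. Then*
$$\sup_{f_0\in\mathcal F^s_p(R)}\mathcal R_n(f_0)\ge(\log n)^{-C}\,n^{-2\bar s_D/(2\bar s_D+d)}.$$

This holds for every fixed width and every hyperprior satisfying (4), however heavy its tail. Neither can compensate for a lack of depth. Taking $s=d/p$ shows that the posterior is polynomially suboptimal when $p<2/(1+d(D-1))$. For $d=1$ the two theorems match.

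**Corollary 2.** *Let $d=1$, $0<m\le g\le M$, $0<p<2$ and $s\ge1/p$. Up to logarithmic factors, the maximal posterior risk on $\mathcal F^s_p(R)$ is*
$$n^{-2s_D/(2s_D+1)},\qquad s_D=\min\{s,\ D(s-1/p+1/2)\}.$$
*It has the minimax exponent for all $s\ge1/p$ if and only if $p\ge2/D$.*

For example, when $s=2$ and $p=1/2$, depths $1,2,3,4$ give the rates $n^{-1/2}$, $n^{-2/3}$, $n^{-3/4}$ and $n^{-4/5}$. Only the last is minimax.

### 4.3 Functions with edges

**Theorem 3.** *Consider model (1) and the prior of Section 2, with $d\ge2$ and $D\ge3$. Let $s>0$, $\alpha>1$ and $t=\lfloor(D-1)/2\rfloor$. Then*
$$\sup_{f_0\in\mathcal E^{s,\alpha}(R)}\mathcal R_n(f_0)\le(\log n)^C\,n^{(d+1)/t}\,\epsilon_n^2 .$$

In the plane, wavelet thresholding is limited to the rate $n^{-1/2}$ in the presence of edges; see Donoho [9]. For $s>1$ and $D$ large, the warped Gaussian prior is polynomially faster.

## 5 Discussion

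The exponent $s_D$ has a simple explanation. A field with inverse length scale $K$ has about $N=K^d$ degrees of freedom. A warping can magnify one cell of side $1/K$ by a factor $a$, and the next layer then spends $a^d$ degrees of freedom on it. Reaching a detail of size $2^{-j}$ in $D-1$ equal steps costs $(2^j/K)^{d/(D-1)}$, whereas thresholding pays one unit for each detail. Besov functions have few large details at fine scales, and the extra cost is affordable when $Ds'\ge s$.

The main statistical difficulty is that a typical draw from the prior magnifies *every* cell. It then has far more than $N$ degrees of freedom, and the usual entropy bounds are too large. Lemma 2 shows that the likelihood rejects such draws. For this prior, a prior mass bound alone therefore controls the ordinary posterior. The same lemma limits the magnification under the posterior, which gives Theorem 2.

Several questions remain. Theorems 1 and 2 leave a gap when $d\ge2$, $D\ge2$ and $Ds'<s$. The logarithmic exponents are large and grow with the depth and the width. The proofs use the fact that each warping keeps its input, so they do not cover deep Gaussian processes without such connections, or homeomorphisms of $\mathcal X$ onto itself. We have not studied computation.

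## 6 Appendix

We put $L=\log n$ and take $n$ large. The constants $C,c>0$ may change from line to line. A hypothesis containing $L^C$ is understood with a fixed exponent, on which the constants of the conclusion may depend. The norm $|\cdot|$ is the maximum norm, on real or complex vectors, and balls are taken in this norm. We write $\mu=g\,dx$ and $Z_l=AG_l$, so that
$$Z_1(x)=Ax,\qquad Z_{l+1}=(Z_l,AW_l(Z_l)),\qquad f=W_D(Z_D).$$

A function is *$(B,r)$-smooth at $x$* if, for every $q\ge0$, its partial derivatives of order $q$ at $x$ are bounded by $B(q!)^2r^{-q}$. It is *regular* if it is $(L^C,L^{-C})$-smooth everywhere. We use three facts about this Gevrey condition.

- The bump $\exp(-1/(1-u^2))I\{|u|<1\}$ is $(C,c)$-smooth. From it one obtains, in each dimension, a $(C,c)$-smooth function $\zeta\ge0$ supported in the unit ball whose integer translates sum to one.
- By Leibniz's formula, the product of a $(B,r)$-smooth and a $(B',r)$-smooth function is $(BB',r/2)$-smooth.
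- Let $\Gamma$ be holomorphic and bounded by $1$ on the complex ball of radius $1/8$ around a real point $u$, and real at real points. If $F$ is $(B,r)$-smooth at $\Gamma(u)$ and $r\le1$, then $F\circ\Gamma$ is $(2B,cr)$-smooth at $u$.

To check the last fact at order $q\ge1$, replace $F$ by its Taylor polynomial of order $q$ at $\Gamma(u)$. The composition is then bounded by $2B$ on a complex ball of radius $cr/q$, and Cauchy's estimate applies.

### 6.1 Gaussian estimates

The series (2) extends each field to an entire function. Let $\mathcal B_l$ be the event that $|W_l|\le n$ on $\{|\mathrm{Re}\,u|\le2n^2,\ |\mathrm{Im}\,u|\le1\}$. Part (c) below adapts the estimates of [28]. As in Yang and Dunson [29], the size of the set matters more than the ambient dimension.

**Lemma 1.** *Let $W$ be a standard field on $\mathbb R^{k_l}$.*

*(a) $\Pi(\mathcal B_l^c)\le e^{-cn^2}$.*

*(b) There is a constant $\tau$ such that the covariance matrix of $W$ at points with mutual distances at least $\tau$ dominates half the identity.*

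*(c) Let $H$ be regular, and let $S$ be covered by $NL^C$ unit balls, where $1\le N\le n$. If $C_1$ is a large enough constant and $L^{C_1}\le T\le2L^{C_1}$, then*
$$\mathbb P\Big(\sup_{u\in S}|W(Tu)-H(u)|\le n^{-3D}\Big)\ge\exp(-NL^C).$$

**Proof of Lemma 1.** For (a), apply Borell's inequality on one complex box, then stationarity and a union bound over $n^C$ real translates. For (b), the off-diagonal entries of each row sum to at most $1/2$ when $\tau$ is large.

For (c), put $\eta=n^{-3D}$ and $q=\lceil L\rceil$. Multiply $H$ by the sum of the translates of $\zeta$ whose supports meet $S$. We may then assume that its support has volume at most $NL^C$. Integration by parts gives
$$|\hat H(\xi)|\le NL^C(q^2L^C/|\xi|)^q.$$
For $C_1$ large, the function $H^*$ obtained by restricting $\hat H$ to $|\xi|\le T$ therefore satisfies $\|H-H^*\|_\infty\le\eta/2$.

On $|\xi|\le T$, the spectral density of $W(T\,\cdot)$ is at least $cT^{-k_l}$. So the squared reproducing kernel norm of $H^*$ is at most $CT^{k_l}\|H\|_2^2\le NL^C$. By the Cameron–Martin inequality for symmetric sets, the probability in (c) is at least
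$$e^{-NL^C}\,\mathbb P\big(\sup\nolimits_{TS}|W|\le\eta/2\big).$$

On the unit ball, $|e_\gamma|\le(\gamma!)^{-1/2}$. With probability at least $1/2$, the terms of (2) of order greater than $q$ thus contribute at most $\eta/4$ there. Independently, the other coefficients are all smaller than $\eta/(4(q+1)^{k_l})$ in absolute value with probability at least $e^{-L^C}$. Hence $|W|\le\eta/2$ on a given unit ball with probability at least $e^{-L^C}$.

The set $TS$ is covered by $NL^C$ unit balls. Symmetric convex events are positively correlated under a centered Gaussian law (Royen [22]), so these lower bounds may be multiplied. ∎

### 6.2 Prior mass controls the posterior

The next proof follows the testing approach of Ghosal and van der Vaart [14]. As in Barron [4], some tests are only required to have power on average under the prior.

**Lemma 2.** *Fix $\kappa>0$ and let $1\le N\le n^{1-\kappa}$. Suppose that a function $F$ on $\mathcal X$ satisfies*
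$$\|F-f_0\|_\infty\le L^C,\qquad\int(F-f_0)^2d\mu\le\frac{NL^C}{n},\qquad\Pi\big(\|f-F\|_\infty\le1/n\big)\ge e^{-NL^C}.$$
*Then, for some $V=NL^C$, there is an event $\mathcal G$ with $\mathbb E_{f_0}\Pi(\mathcal G^c\mid\text{data})\le1/n$ on which:*

1. *$\rho^2(f,f_0)\le V/n$;*
2. *$A\le n$, and $\mathcal B_1,\dots,\mathcal B_D$ hold;*
3. *there is a Borel set $E\subset\mathcal X$ with $\mu(E^c)\le V/n$ such that $Z_D(E)$ is covered by at most $V$ unit balls.*

*In particular, $\mathcal R_n(f_0)\le2V/n$.*

**Proof of Lemma 2.**

*Step 1: the denominator.* Let $p_f$ be the likelihood of the sample, and put $v=|F-f_0|+1/n$. Let $\bar u$ be the prior mean of $f-f_0$ given $\|f-F\|_\infty\le1/n$, so that $|\bar u|\le v$. Jensen's inequality gives
$$\log\int\frac{p_f}{p_{f_0}}\,d\Pi\ge-NL^C+\frac1{\sigma^2}\sum_i\varepsilon_i\bar u(X_i)-\frac1{2\sigma^2}\sum_iv(X_i)^2 .$$
Apply Bernstein's inequality to the last sum, and a conditional Gaussian tail bound to the first. The right side is then at least $-V_0$, for an integer $V_0=\lceil NL^C\rceil$, on an event $\Omega_n$ of probability at least $1-2n^{-2}$. For every event $\mathcal C$ of the prior space and every test $\phi$, it follows that
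$$\mathbb E_{f_0}\big[I(\Omega_n)\,\Pi(\mathcal C\mid\text{data})\big]\le\mathbb E_{f_0}\phi+e^{V_0}\int_{\mathcal C}\mathbb E_f(1-\phi)\,d\Pi.\tag{6}$$

*Step 2: a partition of the prior space.* Put $V_l=V_{l-1}\lceil L\rceil^{k_D+3}$ for $1\le l\le D+1$. All these numbers are at most $NL^C=o(n)$. Put also $\eta_l=n^{3(l-D-1)}$.

A *cell of level $l\le D$* is a nonempty event determined by $A,W_1,\dots,W_{l-1}$ and contained in $\{A\le n\}\cap\mathcal B_1\cap\dots\cap\mathcal B_{l-1}$. It comes with a number $a\le n$, a Borel set $E$ and a Borel map $z:E\to\mathbb R^{k_l}$, all nonrandom, such that on the cell
$$|A-a|\le\eta_1,\qquad\sup_E|Z_l-z|\le\eta_l,\qquad\mu(E^c)\le4(V_1+\dots+V_{l-1})/n.$$
On such a cell, $|Z_l|\le n^2$. We obtain the cells of level $1$ by cutting $[1,n]$ into intervals of length at most $\eta_1$, with $E=\mathcal X$ and $z(x)=ax$.

Call a cell of level $l$ *spread* if
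$$\mu\big(E\setminus z^{-1}(U)\big)>4V_l/n$$
for every union $U$ of at most $V_l$ balls of radius $\tau+2$. Here $\tau$ is given by Lemma 1(b) in dimension $k_D$. Spread cells are not divided further.

If a cell is not spread, fix a union $U$ violating the inequality, and drop its balls that miss $z(E)$. Replace $E$ by $E\cap z^{-1}(U)$, and discard the part of the cell in $\mathcal B_l^c$. On $\mathcal B_l$, the field $W_l$ is approximated within $\eta_l/2$, on each ball of radius $1/2$ centered in $U$, by a Taylor polynomial of degree $CL$ with coefficients bounded by $n$. Rounding these coefficients gives an $\eta_l$-net for the restrictions of $W_l$ to $U$, of cardinality at most $\exp(CV_lL^{k_D+1})$. Divide the cell according to the first element $w$ of the net within distance $\eta_l$ of $W_l$.

On $\mathcal B_l$, the field is $Cn$-Lipschitz on the real ball of radius $n^2+1$. Hence, on the new set $E$,
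$$|W_l(Z_l)-w(z)|\le Cn\eta_l,\qquad|AW_l(Z_l)-aw(z)|\le Cn^2\eta_l\le\eta_{l+1}.$$
For $l<D$, the pieces are cells of level $l+1$, with the map $(z,aw(z))$. For $l=D$ we call them *final cells* and give them level $D+1$. On a final cell, $|f-w(z)|\le1/n$ on $E$. By induction, there are at most $\exp(V_l/L)$ cells of level $l$.

*Step 3: spread cells.* Fix a spread cell $\mathcal C$ of level $l$. Scan $X_1,\dots,X_n$ in order. Select $X_i$ if it lies in $E$ and $z(X_i)$ is at distance greater than $\tau+2$ from the images already selected. Stop when $V_l$ points have been selected. Until then, each point is selected with conditional probability greater than $4V_l/n$. By Chernoff's bound, the selection is completed with probability at least $1-e^{-V_l}$.

Let $\phi=1$ when it is completed and
$$\sum_{i\text{ selected}}(Y_i-f_0(X_i))^2>(\sigma^2+\tfrac14)V_l .$$
The chi-square tail bound gives $\mathbb E_{f_0}\phi\le e^{-cV_l}$.

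On $\mathcal C$, the selected points are $\tau$-separated by $Z_l$. They are also $\tau$-separated by $Z_D$, because $Z_D$ contains the coordinates of $Z_l$. Condition on the design and on $A,W_1,\dots,W_{D-1}$, and integrate over $W_D$ and the errors. By Lemma 1(b), the selected variables $Y_i-f_0(X_i)$ form a Gaussian vector whose covariance dominates $\sigma^2+\frac12$ times the identity. Anderson's inequality and the lower chi-square tail bound give
$$\int_{\mathcal C}\mathbb E_f(1-\phi)\,d\Pi\le2e^{-cV_l}\,\Pi(\mathcal C).$$

The same test handles the event $\{A>n\}$, with $l=1$, $E=\mathcal X$ and $z(x)=nx$. Indeed $\mu(z^{-1}(U))\le CV_1n^{-d}=o(1)$, and $Z_1$ separates points at least as much as $z$ does.

*Step 4: final cells.* Two functions in the same final cell satisfy $\rho^2(f,f')\le CV_D/n$. Suppose that the cell contains some $f_1$ with $\rho^2(f_1,f_0)>V_{D+1}/n$, and let $\delta$ be the Hellinger distance between $f_1$ and $f_0$. The cell then lies in the Hellinger ball of radius $\delta/2$ around $f_1$. The Le Cam–Birgé test of $f_0$ against this ball has both errors at most $e^{-cn\delta^2}\le e^{-cV_{D+1}}$; see [14, Appendix D].

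Let $\mathcal G$ be the union of the remaining final cells. Properties 1–3 hold on $\mathcal G$. Sum (6) over the events tested above, and use $\phi=0$ for the events $\mathcal B_l^c$. This gives
$$\mathbb E_{f_0}\Pi(\mathcal G^c\mid\text{data})\le2n^{-2}+De^{V_0-cn^2}+C\sum_{l=1}^{D+1}\big(e^{V_l/L}+e^{V_0}\big)e^{-cV_l}\le\frac1n .\qquad∎$$

### 6.3 Construction of the warpings

A *scheme of size $N$ for $F$* consists of a number $K\ge1$ with $K^d\le N$ and regular maps $H_1,\dots,H_D$, acting between the same spaces as $W_1,\dots,W_D$. With
$$z_1(x)=Kx,\qquad z_{l+1}=(z_l,KH_l(z_l)),$$
we require that $F=H_D(z_D)$ on $\mathcal X$ and that $z_D(\mathcal X)$ be covered by $NL^C$ unit balls.

**Lemma 3.** *If $F$ has a scheme of size $N\le n$, then $\Pi(\|f-F\|_\infty\le1/n)\ge\exp(-NL^C)$.*

**Proof of Lemma 3.** By (4), the ratio $T=A/K$ lies in $[L^{C_1},2L^{C_1}]$ with probability at least $\exp(-NL^C)$. Fix such a value. Let $S_l$ be the $1$-neighborhood of $z_l(\mathcal X)$. It is covered by $NL^C$ unit balls, since $z_l$ is a projection of $z_D$. By Lemma 1(c) and independence, with probability at least $\exp(-NL^C)$,
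$$|W_l(Tu)-H_l(u)|\le n^{-3D}\qquad\text{for all }u\in S_l\text{ and }l\le D.$$
Let $\delta_l=\sup_{\mathcal X}|Z_l/T-z_l|$, so that $\delta_1=0$. If $\delta_l\le1$, then $|W_l(Z_l)-H_l(z_l)|\le n^{-3D}+L^C\delta_l$. Since $K\le n$, we get $\delta_{l+1}\le n^2\max(\delta_l,n^{-3D})$. Induction gives $\|f-F\|_\infty\le n^{2D}n^{-3D}\le1/n$. ∎

The next lemma magnifies a region by winding each coordinate around a circle of variable radius. This device is reminiscent of the spirals of Nash [19].

**Lemma 4.** *Let $K=2^J$ with $1\le K^d\le n$. Let $(y_\lambda,t_\lambda)$ be finitely many pairs in $\mathbb R^d\times(0,1/K]$, with no pairs if $D=1$, such that*
$$\sum_\lambda(Kt_\lambda)^{-d/(D-1)}\le K^dL^C.\tag{7}$$
*Put $r(x)=\min\{1/K,\ \min_\lambda(t_\lambda+|x-y_\lambda|)\}$. Every function $F$ that is $(L^C,L^{-C}r(x))$-smooth at each $x\in\mathbb R^d$ has a scheme of size $K^d$. This scheme uses the given $K$, and $H_1,\dots,H_{D-1}$ do not depend on $F$.*

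**Proof of Lemma 4.** Put $\theta_\lambda=(Kt_\lambda)^{1/(D-1)}\le1$ and $t_{\lambda,l}=\theta_\lambda^{\,l-1}/K$. Define
$$r_l(x)=\min\Big\{1/K,\ \min_\lambda\big(t_{\lambda,l}+|x-y_\lambda|\big)\Big\}.$$
These functions are $1$-Lipschitz, and $1/K=r_1\ge\dots\ge r_D=r$. By (7), $r\ge n^{-C}$. We construct the maps $z_l$ so that the following holds.

> $(P_l)$ For each $x\in\mathcal X$ there is a map $\Gamma_x$, holomorphic on the complex ball $|v|\le1/4$ and real at real points, such that $|\Gamma_x(v)|\le2|v|$ and
> $$y=x+r_l(x)\,\Gamma_x\big(z_l(y)-z_l(x)\big)$$
> for all $y\in\mathcal X$ with $|z_l(y)-z_l(x)|\le1/16$.

Property $(P_1)$ holds with $\Gamma_x(v)=v$.

*Step 1: factorization through $z_l$.* Assume $(P_l)$, and let $\Phi$ be $(L^C,L^{-C}r_l(x))$-smooth at every $x$. For each integer vector $\nu$ such that the support of $\zeta(32u-\nu)$ meets $z_l(\mathcal X)$, choose $x_\nu\in\mathcal X$ with $z_l(x_\nu)$ in that support. Set
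$$H(u)=\sum_\nu\zeta(32u-\nu)\,\Phi\Big(x_\nu+r_l(x_\nu)\,\Gamma_{x_\nu}\big(u-z_l(x_\nu)\big)\Big).$$
Each support has diameter at most $1/16$, so $(P_l)$ gives $H(z_l)=\Phi$ on $\mathcal X$. The argument of $\Phi$ stays within $r_l(x_\nu)/8$ of $x_\nu$, where $r_l\ge\frac78r_l(x_\nu)$. The composition and product rules show that $H$ is regular.

*Step 2: the new coordinates.* Let $l<D$ and assume $(P_l)$. Put
$$\mathcal X_j=\{x\in\mathcal X:2^{-j}\le r_l(x)<2^{1-j}\}.$$
Consider the functions $\zeta_Q(x)=\zeta(2^{j+3}x-\nu)$, indexed by the cubes $Q=\{|2^{j+3}x-\nu|\le1\}$ of diameter $2^{-j}/4$. Call $Q$ *active of generation $j$* if it meets $\mathcal X_j$. On such a cube,
$$\tfrac34\,2^{-j}\le r_l\le\tfrac94\,2^{-j}.\tag{8}$$
Active cubes whose generations differ by at least two are therefore disjoint, and the active cubes have bounded overlap. Define
$$a_Q=\frac{2^{1-j}}{\min_Qr_{l+1}}\ge1,\qquad a_j=\sum_{Q\text{ active of generation }j}a_Q\,\zeta_Q .$$
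Every cube of generation $j$ containing a point of $\mathcal X_j$ is active. Hence
$$a_j(x)\ge2^{1-j}/r_{l+1}(x)\ge1,\qquad x\in\mathcal X_j.\tag{9}$$
We append to $z_l$ the real and imaginary parts of
$$U_h^{\rm even}(x)=\sum_{j\text{ even}}a_j(x)e^{\mathrm i2^jx_h},\qquad U_h^{\rm odd}(x)=\sum_{j\text{ odd}}a_j(x)e^{\mathrm i2^jx_h},\qquad1\le h\le d.$$
These are $4d$ coordinates, and any remaining ones are set to zero. For $l=1$ only one generation occurs, so $2d$ coordinates suffice.

*Step 3: the total magnification.* We claim that
$$\sum_{Q\text{ active}}a_Q^d\le K^dL^C.\tag{10}$$
By (8) and bounded overlap, the sum is at most
$$C\int_{[-1,2]^d}\ \sup_{|y-x|\le r_l(x)/3}r_{l+1}(y)^{-d}\,dx .$$
Use the bound $r_{l+1}(y)^{-d}\le K^d+\sum_\lambda(t_{\lambda,l+1}+|y-y_\lambda|)^{-d}$, and fix $\lambda$. The region $|x-y_\lambda|\le t_{\lambda,l}$ contributes at most $C\theta_\lambda^{-d}$. Outside it, $r_l(x)\le2|x-y_\lambda|$, so $|y-y_\lambda|\ge|x-y_\lambda|/3$, and the contribution is at most $CL$. Since $\theta_\lambda\le1$, (10) follows from (7).

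In particular, $a_Q\le KL^C$. By (8), the new coordinates divided by $K$ are $(L^C,c\,r_l(x))$-smooth at every $x$. Step 1 writes them as $H_l(z_l)$ with $H_l$ regular.

*Step 4: proof of $(P_{l+1})$.* Let $x\in\mathcal X_j$, and let $U_h$ be the sum having the parity of $j$. Suppose that $|z_{l+1}(y)-z_{l+1}(x)|\le1/16$. Property $(P_l)$ gives $|y-x|\le r_l(x)/8<2^{-j}/4$. Thus (8) holds at $y$, and $U_h(y)=a_j(y)e^{\mathrm i2^jy_h}$. Moreover $a_j(y)>0$, because $|U_h(y)-U_h(x)|<1\le|U_h(x)|$. Consequently
$$y_h=x_h+2^{-j}\arg\big(U_h(y)/U_h(x)\big).$$
Let $v',v''$ be the coordinates of $v$ corresponding to the real and imaginary parts of $U_h$. Define the $h$-th coordinate of $\Gamma_x(v)$ as
$$\frac{2^{-j}}{r_{l+1}(x)}\cdot\frac1{2\mathrm i}\left[\log\Big(1+\frac{v'+\mathrm iv''}{U_h(x)}\Big)-\log\Big(1+\frac{v'-\mathrm iv''}{\overline{U_h(x)}}\Big)\right].$$
This is holomorphic for $|v|\le1/4$ and gives the required identity. We have $|\log(1+w)|\le2|w|$ for $|w|\le1/2$. With (9), this bounds the expression by $2|v|$.

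*Step 5: the covering number.* Take an active cube $Q$ of generation $j$, at any layer. The functions $a_Q\zeta_Qe^{\mathrm i2^jx_h}$ vanish outside $Q$ and are $Ca_Q2^j$-Lipschitz. Since $j\le CL$, there is a partition of $[0,2)^d$ into at most $C(a_Q^d+L)$ dyadic cubes on which they oscillate by at most one. The map $z_1$ has such a partition with $(2K)^d$ cubes.

Two dyadic cubes are nested or disjoint. The common refinement of all these partitions therefore has cardinality at most the sum of their cardinalities, which is at most $K^dL^C$ by (10). Only boundedly many of the functions are nonzero at any point, so $z_D$ has bounded oscillation on each cube of the refinement. Hence $z_D(\mathcal X)$ is covered by $K^dL^C$ unit balls.

Finally, Step 1 with $l=D$ and $\Phi=F$ gives $H_D$. ∎

### 6.4 Proofs of the theorems

For $f\in\mathcal F^s_p(R)$, extended to $\mathbb R^d$ as in Section 3, we call $\zeta(2^jx-\nu)\Delta_jf(x)$ an *atom* of level $j$. We attach to it the pair $(y_\lambda,t_\lambda)=(2^{-j}\nu,2^{-j})$. Since $\|\Delta_jf\|_\infty\le CR$, Bernstein's inequality for band-limited functions shows that $\Delta_jf$ and its atoms are $(C,c2^{-j})$-smooth. Suppose that
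$$F=\sum_{j\le J}\Delta_jf+\text{a finite sum of distinct atoms with levels in }(J,CL].\tag{11}$$
On the support of a retained atom of level $j$, the function $r$ of Lemma 4 is at most $2^{1-j}$. At most $CL$ terms are nonzero at any point. So $F$ is $(CL,c\,r(x))$-smooth at every $x$, and Lemma 4 applies as soon as (7) holds.

**Proof of Theorem 1.** Choose $K=2^J$ with $K\le n^{1/(2s_D+d)}<2K$, and put $N=K^d$. Then $N/n$ is of order $K^{-2s_D}$. By Lemmas 2–4, it suffices to find $F$ of the form (11) satisfying (7) and
$$\|F-f_0\|_{\mathbb L_2(\mathcal X)}\le CLK^{-s_D}.\tag{12}$$

Let $b_{j\nu}=\sup\{|\Delta_jf_0(x)|:|2^jx-\nu|\le1\}$. For $p<2$, the Plancherel–Pólya inequality (see Frazier and Jawerth [13]) gives
$$\sum_\nu b_{j\nu}^p\le C2^{jd}\|\Delta_jf_0\|_p^p\le C2^{j(d-sp)}.\tag{13}$$
It follows that $\|\Delta_jf_0\|_{\mathbb L_2(\mathcal X)}\le C2^{-js'}$. For $p\ge2$ the same bound follows from Hölder's inequality. If $p\ge2$ or $D=1$, then (12) holds with no atoms.

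Let $p<2$ and $D\ge2$. In the manner of Birgé and Massart [5], we keep fewer terms as the level increases. At each level $J<j\le DJ$, keep the
$$m_j=\big\lceil2^{d(DJ-j)/(D-1)}\big\rceil$$
atoms with the largest $b_{j\nu}$. This level contributes $m_j2^{d(j-J)/(D-1)}\le2K^d$ to the left side of (7), so (7) holds.

By (13) and the identity $1/p-1/2=(s-s')/d$, the discarded part of level $j$ has $\mathbb L_2$ norm at most
$$C2^{-jd/2}\,m_j^{1/2-1/p}\Big(\sum_\nu b_{j\nu}^p\Big)^{1/p}\le C\,2^{-js'-(s-s')(DJ-j)/(D-1)} .$$
The exponent is affine in $j$. It equals $-Js$ at $j=J$ and $-DJs'$ at $j=DJ$. Each level therefore contributes at most $CK^{-s_D}$. The levels above $DJ$ contribute at most $CK^{-Ds'}$ in total. This proves (12). ∎

**Proof of Theorem 2.** The argument for (5) shows that the posterior median truncated at $\pm R$ has squared risk at most $C\mathcal R_n(f_0)$. The minimax bound of Section 3 then gives $\sup\mathcal R_n\ge cn^{-2s/(2s+d)}$.

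Put $s^*=(1+d(D-1))s'$, $N=n^{d/(2s^*+d)}$ and $r_*=N^{-1/d-(D-1)}$. It remains to find $f_0$ in the class with $\mathcal R_n(f_0)\ge L^{-C}N/n$. Since $2s'\ge d$,
$$r_*^d\ge r_*^{2s'}=N/n.\tag{14}$$
The function $F=0$ has a scheme with $K=1$ and all $H_l=0$. Lemma 2 therefore applies, with the same $V=NL^C$, to every $f_0$ such that
$$\|f_0\|_\infty\le1,\qquad\|f_0\|_2^2\le N/n.\tag{15}$$
We work on its event $\mathcal G$, where $\mathcal X\setminus E$ has volume at most $V/(mn)$. Let $x_0$ be the center of $\mathcal X$.

*Step 1: each warping magnifies by at most $CVL^2$.* For a small constant $c_0$, put $\delta_1=c_0V^{-1/d}$ and $\delta_{l+1}=c_0\delta_l/(VL^2)$. We claim that
$$|Z_l(x)-Z_l(x_0)|\le1\qquad\text{for complex }x\text{ with }|x-x_0|\le\delta_l.\tag{16}$$
The set $AE$ has volume at least $A^d/2$ and is covered by $V$ unit balls. Hence $A^d\le CV$, which gives (16) for $l=1$.

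Assume (16) for some $l<D$. Let $U$ be a coordinate of $AW_l(Z_l)$, viewed as a function of $w$ through $x=x_0+\delta_lw/2$. It is holomorphic and bounded by $n^2$ for $|w|\le2$. Its Taylor polynomial $P$ of degree $q=\lceil CL\rceil$ therefore satisfies $|U-P|\le1/n$ for complex $|w|\le1$.

Let $B=\max_h\sup_{[-1,1]^d}|\partial_hP|$. Markov's inequality states that one differentiation multiplies the supremum of a polynomial of degree $q$ on $[-1,1]^d$ by at most $q^2$. So, for some $h$, we have $|\partial_hP|\ge B/2$ on a subcube of side $\omega=1/(2dq^2)$.

Since $U$ is a coordinate of $Z_D$, the polynomial $P$ sends the points of this subcube that correspond to $E$ into at most $V$ intervals of length $3$. Integrating along the direction $h$ shows that these points have volume at most $6V\omega^{d-1}/B$.

For $l<D$ we have $\delta_l\ge L^{-C}Nr_*$. By (14), the other points of the subcube have volume at most
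$$(2/\delta_l)^d\,\frac{V}{mn}\le L^CN^{-d}\le\omega^d/2 .$$
It follows that $B\le12V/\omega\le CVL^2$.

By Markov's inequality again, the derivatives of $P$ of order $j\ge1$ at the origin are at most $Bq^{2(j-1)}$. Thus $|P(w)-P(0)|\le2dB|w|$ for complex $|w|\le\omega$. This proves (16) for $l+1$ when $c_0$ is small.

By (16) for $l=D$, the function $f$ is bounded by $n$ on the complex ball of radius $\delta_D$ around $x_0$. On the real ball $|x-x_0|\le\delta_D/2$, it is therefore within $1/n$ of a polynomial $P_f$ of degree at most $q$. Note that $L^{-C}r_*\le\delta_D\le r_*$.

*Step 2: a function that oscillates too fast.* Let $0\le\psi\le1$ be smooth, supported in the unit ball and equal to one for $|x|\le1/2$. Put $\delta=\delta_D/(10(q+2))$ and $x_i=x_0+(3i\delta,0,\dots,0)$. Define
$$f_0(x)=\beta\sum_{i=1}^{q+2}(-1)^i\,\psi\Big(\frac{x-x_i}{\delta}\Big),\qquad\beta=L^{-C_2}\delta^{s-d/p}.$$
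Because $s>d(1/p-1)_+$, the $B^s_{p,\infty}$ quasi-norm of $\psi(\cdot/\delta)$ is at most $C\delta^{d/p-s}$; see [27, Section 3.4.1]. For $C_2$ large, $f_0$ thus belongs to $\mathcal F^s_p(R)$ and satisfies (15). Moreover, by (14),
$$\beta^2\delta^d=L^{-2C_2}\delta^{2s'}\ge L^{-C}N/n,$$
and in particular $\beta\ge2/n$.

For $|v|\le\delta/2$, the $q+2$ points $x_i+v$ lie on a line. The polynomial $P_f$ cannot strictly alternate in sign at all of them. At one of them at least, therefore, $|f-f_0|\ge\beta/2$. Integrating over $v$ gives, on $\mathcal G$,
$$\rho^2(f,f_0)\ge m\beta^2\delta^d/4\ge L^{-C}N/n .$$
The expected posterior probability of $\mathcal G$ is at least $1-1/n$, and the theorem follows. ∎

**Proof of The $\!$orem 3.** Put $a=n^{1/t}$. Let $K=2^J$ be the least power of two with $K^d\ge a^dn\epsilon_n^2$, and put $N=aK^d$. Then $K\ge a$, and $N/n$ is of order $n^{(d+1)/t}\epsilon_n^2$. If this power of $n$ is nonnegative, the claim is trivial. Otherwise $N\le n^{1-\kappa}$ for some $\kappa>0$.

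Write $f_0=f_1+f_2I\{\varphi>0\}$, and let $F_i=\sum_{j\le J}\Delta_jf_i$. Then $\|F_i-f_i\|_\infty\le CK^{-s}\le C\epsilon_n$.

Choose $J'$ with $2^{J'}\le n^{1/(\alpha+d-1)}<2^{J'+1}$. Define $\tilde\varphi$ from $\varphi$ as in (11), keeping at each level $J<j\le J'$ the atoms whose supports meet $\{x\in\mathcal X:|\varphi(x)|\le2^{-j}\}$. The function $\varphi$ is Lipschitz, so the volume condition bounds the number of these atoms by $C2^{j(d-1)}$. There are thus at most $Cn\epsilon_n^2$ atoms in all. Since $2^{J'd}\le n$, each contributes at most $a$ to (7) with $D$ replaced by $t+1$.

Lemma 4 at depth $t+1$ therefore gives a single map $z_{t+1}$, whose image is covered by $K^dL^C$ unit balls, such that $F_1$, $F_2$ and $\tilde\varphi$ are regular functions of $z_{t+1}$.

At a point $x\in\mathcal X$, a level $j\le J'$ is reproduced exactly unless $j>J$ and $2^{-j}<|\varphi(x)|$. Hence
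$$|\tilde\varphi-\varphi|\le C2^{-J(\alpha-1)}|\varphi|+C2^{-J'\alpha}\le\tfrac12|\varphi|+C\epsilon_n^2 .$$
Outside a set of volume $C\epsilon_n^2$, the function $\tilde\varphi$ therefore has the sign of $\varphi$ and satisfies $|\tilde\varphi|\ge1/n$.

Let $S$ be odd, nondecreasing and $(C,c)$-smooth, with $S(u)\ge u$ on $[0,1]$ and $S=1$ on $[1,\infty)$. The normalized primitive of the bump used at the start of the Appendix has these properties. Put
$$u_0=\tilde\varphi,\qquad u_i=S(au_{i-1}),\quad1\le i\le t.$$
Since $a^t=n$, we have $u_t=\operatorname{sign}\varphi$ outside the exceptional set. Consequently $F=F_1+F_2(1+u_t)/2$ satisfies $\|F\|_\infty\le L^C$ and $\int(F-f_0)^2d\mu\le L^C\epsilon_n^2$.

Use the next $t$ warpings to append the coordinates $au_0,\dots,au_{t-1}$, one at a time. The corresponding maps $H_l$ are regular because $a\le K$. The function $F$ is then a regular function of $z_{2t+1}$. If $D$ is even, add one warping with $H_l=0$.

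The appended coordinates are monotone functions of $u_0$, each with range of length at most $aL^C$. They trace a curve covered by $aL^C$ unit balls. Hence $z_D(\mathcal X)$ is covered by $aK^dL^C$ unit balls, and $F$ has a scheme of size $N$. Lemmas 3 and 2 complete the proof. ∎
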